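# Determinism without Retraction: Feedback Replaces Downward Spikes in Charge-Conserving Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclic charge-conserving spiking neural networks (SNNs) reproduce quantized artificial neural networks (QANNs) exactly, however their spikes are delayed. This guarantee relies on neurons that retract a premature spike by sending a downward one, which ordinary integrate-and-fire neurons cannot do. We determine how many neurons it costs to give up retraction. We prove that every quantized ReLU network with $n$ units and $b$-bit activations is computed exactly by $4n$ ordinary integrate-and-fire neurons, with no inhibition, no clock and no bound on delays. The neurons are coupled in loops of length two, and even their individual spike counts are independent of timing. The loops are essential: acyclic networks need $\Theta(nb)$ neurons in the worst case, even with inhibition and arbitrary real weights. Finally, with $p$-bit parameters and any connectivity, a single $b$-bit ReLU takes $\Theta(1+b/p)$ ordinary neurons. Recurrence, which is the obstacle to determinism for neurons that retract, is thus what makes determinism compact for neurons that do not.

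## 1 Introduction

Event-driven hardware exchanges spikes without a global clock, so the order in which spikes arrive can change from one run to the next. Yan et al. (2026) showed how to make the result immune to this variation. Their neurons conserve charge and can fall silent at only one discharge level for each total input. An acyclic network of such neurons always terminates at the output of the corresponding QANN. They also give recurrent examples in which this fails, and describe acyclicity as a sharp boundary.

Their realization rests on the *downward spike*. If excitation arrives before the inhibition that should have cancelled it, the neuron fires too early and later sends a spike of the opposite sign. An ordinary integrate-and-fire neuron also conserves charge, but it cannot make this correction. Given one excitatory and one inhibitory unit of charge, it may fire once or not at all, depending on which comes first.

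This leads to our question: **Can neurons that never take a spike back still compute a QANN exactly under every timing, and how many of them are needed?**

We show that they can. Let $T$ be the total number of input spikes, and represent an activation $a\in\{0,\dots,N\}$ by a count of $NT+a$ spikes. A further input spike may lower $a$, but it cannot lower this count, so nothing has to be retracted. The difficulty is to rectify, round and clip in this representation using only excitation. We do all three with two neurons that excite each other. We then prove that no feedforward circuit of bounded size can replace this pair.

With $N=2^b-1$, our contributions are the following.

- **Exact conversion with constant overhead.** Every $b$-bit quantized ReLU network with $n$ units is computed by an excitatory network of $4n$ ordinary neurons (Theorem 4.3). The factor does not depend on bit width, depth, fan-in or weights.
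- **The tight cost of acyclicity.** Without cycles, $(4b+6)n$ neurons always suffice. One layer of $n$ ReLUs already requires $n(b-3\log_2b-8)$ neurons (Theorem 5.3).
- **A tight trade-off between size and precision.** Over all topologies, with or without inhibition, the fewest neurons of precision $p$ that compute one $b$-bit ReLU is between $b/(p+3)-1$ and $2\lceil b/(p-2)\rceil$ (Theorem 5.6). In particular, no finite network with rational parameters computes a ReLU on all inputs.

## 2 Related Works

**Signed spikes and exact conversion.** The dependence of an integrate-and-fire neuron on input order is known in ANN-to-SNN conversion as unevenness error (Bu et al., 2022). Signed neurons correct it with negative spikes (Wang et al., 2022; You et al., 2024), and Yan et al. (2026) prove exactness in continuous time. Oh and Lee (2026) study a related defect of the ordinary neuron, in which accumulated negative charge prevents it from tracking a stream. These works change the neuron. We keep the ordinary neuron and optimize over all networks built from it.

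**Conversion with unsigned spikes.** Existing approaches use control over time. Hao et al. (2023) correct spike counts after a calibration phase. Stanojevic et al. (2023) encode activations in precise spike times, and Tang (2026) builds bit-exact arithmetic from time-stepped integrate-and-fire gates. Hitron and Parter (2019) synchronize spiking networks given a bound on the latencies. To our knowledge, Theorem 4.3 is the first conversion to unsigned spikes with constant neuron overhead that is exact under unbounded delays.

**Abelian networks.** An excitatory integrate-and-fire network without leak is a sandpile, and its independence of firing order is classical (Dhar, 1990; Björner and Lovász, 1992; Bond and Levine, 2016). The closest earlier work is that of Holroyd, Levine and Winkler (2019). They show that every increasing, linear-plus-periodic function is computed by an acyclic network of adders, splitters and topplers. Applied to $NT$ plus a periodic extension of a QANN, this already gives *some* unsigned realization, but it does not relate the size to that of the QANN. They also use feedback to build large topplers from small ones, and a key step of their work computes the minimum of nearby integers. Theorem 5.3 implies that the minimum of two integers in $\{0,\dots,N\}$ needs $(1-o(1))\log_2N$ of their gates in an acyclic network, even if adders and splitters are free.

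**Monotone encodings of negation.** Carrying a value together with its complement is the standard dual-rail method. Obtaining the complement of one input from the sum of the others is in the spirit of the pseudo-complements of Berkowitz (1982). Rate-independent chemical networks compute ReLU networks on two rails (Vasić et al., 2022), using reactions that take an exact minimum of two quantities. Theorem 5.6 shows that ordinary neurons with rational parameters can imitate that operation only on a bounded range.

**Floor functions and integer programs.** Nested floors of nonnegative combinations are the Chvátal functions of Blair and Jeroslow (1982). Our acyclic lower bound counts the floors needed to express a maximum on a finite range. It compares pairs of inputs with a common midpoint, which is reminiscent of the midpoint lemma of Lubin, Vielma and Zadik (2022).

## 3 Charge-Conserving SNNs with Unsigned Spikes

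Throughout, $\mathbb N=\{0,1,\dots\}$, $[0,N]$ is an interval of integers, and $z^+=\max(z,0)$ is taken entrywise.

### 3.1 Single Neuron Dynamics

An *unsigned neuron* has a threshold $\theta>0$, an initial charge $\beta\in\mathbb R$ and a spike budget $M\in\mathbb N\cup\{\infty\}$. If it has fired $\kappa(t)$ times and received net charge $Q^{\rm in}(t)$, its potential is
$$V(t)=\beta+Q^{\rm in}(t)-\theta\kappa(t).$$
It is *enabled* when $V(t)\ge\theta$ and $\kappa(t)<M$. It fires only when enabled, after an arbitrary finite latency.

This is the neuron of Yan et al. (2026) with equally spaced levels and with downward spikes disabled. It obeys charge conservation. It violates their partition condition, because the total inputs at which it can rest at successive levels form nested half-lines. Our constructions use $M=\infty$, and our lower bounds allow finite budgets as well.

### 3.2 Network Coupling and Terminal Counts

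**Networks and realizations.** An *unsigned network* has $d$ input channels, $k$ unsigned neurons, input weights $U\in\mathbb R^{k\times d}$ and synaptic weights $W\in\mathbb R^{k\times k}$. It is *excitatory* if $U,W\ge0$. On input $x\in\mathbb N^d$, channel $l$ emits $x_l$ spikes at arbitrary times. Each spike delivers the weight of each outgoing synapse through a nonnegative normalized kernel, after an arbitrary finite delay. A choice of all these timings is a *realization*. Appendix A fixes the conventions.

**Definition 3.1 (Timing-invariant computation).** A network *computes* $f:X\to\mathbb R^m$, where $X\subseteq\mathbb N^d$, if there is an affine readout $R$ with the following property. For every $x\in X$, every realization has finitely many spikes, and its vector $\kappa$ of terminal spike counts satisfies $R(x,\kappa)=f(x)$.

The counts themselves may depend on timing. Only the readout must be invariant.

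**Legal and silent counts.** With $\Theta=\operatorname{diag}(\theta_i)$, put
$$V(x,\kappa)=\beta+Ux+W\kappa-\Theta\kappa,\qquad E(x,\kappa)=\beta+U^+x+W^+\kappa-\Theta\kappa .$$
Thus $V$ is the potential after all charge has arrived, and $E$ is the potential when only the excitation has arrived.

A word $i_1\cdots i_m$ of neurons is *$x$-legal* if each letter $i$ satisfies $E_i(x,\lambda)\ge\theta_i$ and $\lambda_i<M_i$, where $\lambda$ counts the letters before it. The count vector of such a word is also called $x$-legal. A vector $\kappa\in\mathbb N^k$ with $\kappa\le M$ is *$x$-silent* if, for each $i$, either $V_i(x,\kappa)<\theta_i$ or $\kappa_i=M_i$.

**Lemma 3.2 (Terminal counts).** Fix an unsigned network and an input $x$.

1. Every $x$-legal word is the beginning of a realization. The possible terminal counts are exactly the vectors that are both $x$-legal and $x$-silent.
2. If the network is excitatory and has an $x$-silent vector, then it has a least one, and every realization terminates at it.

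The second part is the least action principle for sandpiles (see Bond and Levine, 2016). Appendix A proves both parts.

**Target networks.** Let $N=2^b-1$ with $b\ge1$, and let
$$\varphi(z)=\min\{\max\{\lfloor z\rfloor,0\},N\}.$$
A *$b$-bit QANN with $n$ units* maps $x\in[0,N]^d$ to $(a_1,\dots,a_n)$. Here $a_i=\varphi(z_i)$, and $z_i$ is an affine function of $x,a_1,\dots,a_{i-1}$ with arbitrary real coefficients. Other equally spaced level sets reduce to this form by rescaling and shifting. With downward spikes, $n$ neurons compute this map.

## 4 Deterministic Output from Excitatory Feedback

We first realize one activation and then compose the resulting circuits.

### 4.1 A Quantized ReLU from Two Neurons

The circuit consists of a *counter* and a *helper*, whose spike counts we call $K$ and $H$. It has one parameter $L\ge N$.

| Neuron | Threshold | Initial charge | Charge per spike of the other neuron |
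|---|---|---|---|
| counter | $L-N+1$ | $L-N$ | $L-N$ |
| helper | $N$ | $N-1$ | $N-1$ |

**Lemma 4.1 (Two-neuron loop).** Let $T\in\mathbb N$ and $z\in\mathbb R$ with $|z|\le L-N$. If the counter receives the additional charge $z+LT$, the least silent pair is
$$K=NT+\varphi(z),\qquad H=K-\lfloor K/N\rfloor .$$

The helper answers all but every $N$-th spike of the counter. The counter therefore pays a net charge of $1$ for most spikes, and of $L$ for each full block of $N$ spikes. The large cost at the end of a block produces both flat parts of $\varphi$. Appendix B.1 contains the proof.

**Example 4.2.** Take $N=3$, $T=1$ and $L=5$, and let the two neurons take turns firing as often as they can. For $z=1.5$, the pair $(K,H)$ runs through
$$(2,0),\ (2,2),\ (4,2),\ (4,3),$$
so $K=3+1$. For $z=-2$, it runs through
$$(1,0),\ (1,1),\ (2,1),\ (2,2),\ (3,2),$$
so $K=3+0$.

### 4.2 Realizing QANNs as Excitatory SNNs

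The loop accepts an offset $LT$ with $L$ arbitrarily large and always returns the offset $NT$. Offsets therefore do not grow with depth.

**Theorem 4.3 (Exact conversion without downward spikes).** Every $b$-bit QANN with $n$ units is computed by an excitatory unsigned network of $4n$ neurons in which every directed cycle has length two. Each unit $i$ has two counters. In every realization on an input $x$ with $T=\sum_lx_l$, they fire exactly
$$K_i=NT+a_i\qquad\text{and}\qquad \bar K_i=NT+N-a_i$$
times, so $a_i=(K_i-\bar K_i+N)/2$. Every neuron's count is independent of timing and at most $N(T+1)$.

*Proof sketch.* Compute each activation together with its complement $N-a_i$, which makes all weights nonnegative. The counts $NT+x_l$ and $NT+N-x_l$ are available from the input channels through nonnegative weights. Each activation and each complement then takes one loop, and Lemma 3.2 gives independence of timing. See Appendix B.2 for the full argument.

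**Remark 4.4 (Inputs and outputs).** Since $K_i-K_j=a_i-a_j$, the output counter that fires most often identifies the class predicted by the QANN. No subtraction is needed for classification. The construction also accepts each input as the difference of two spike trains of any length, provided the final difference lies in $[0,N]$.

**Remark 4.5 (Spike cost).** The network is economical in neurons but not in spikes, since $K_i+\bar K_i=2NT+N$. For excitatory networks with this readout, the term $2NT$ is unavoidable in the worst case. Their counts are nondecreasing in $x$ by Lemma 3.2. For a QANN with output $N\cdot(T\bmod2)$, each additional input spike changes $K_i-\bar K_i$ by $2N$, and so raises $K_i+\bar K_i$ by at least $2N$.

## 5 The Roles of Acyclicity and Precision

Theorem 4.3 uses feedback, and it uses weights that grow with $N$. We now show that both are necessary. The hard instance is one layer of ReLUs,
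$$F_n(x,y)=(x-y)^+,\qquad x,y\in[0,N]^n,$$
which is a $b$-bit QANN with $n$ units and weights $\pm1$.

### 5.1 Acyclic Networks Pay for Every Bit

**Lemma 5.1 (Inhibition does not help without cycles).** If an acyclic unsigned network computes $f$, it still computes $f$, with the same readout, after all negative weights are set to zero.

The reason is that all inhibition may arrive too late to matter (Appendix C.1). In an acyclic excitatory network, listed in topological order, the terminal counts are
$$\kappa_i(x)=\min\{\max\{\lfloor\zeta_i(x)\rfloor,0\},M_i\},\qquad 
\zeta_i(x)=\frac{\beta_i+(Ux)_i+\sum_{j<i}W_{ij}\kappa_j(x)}{\theta_i}.\tag{1}$$
Call neuron $i$ *dormant* at $x$ if $\zeta_i(x)<0$, *saturated* if $\zeta_i(x)\ge M_i$, and *active* otherwise. The list of these statuses is the *pattern* of $x$.

**Lemma 5.2 (One bit per neuron).** In an acyclic excitatory network with $k$ neurons, fix a pattern and a vector $s$. As $x,x'$ range over inputs of that pattern with $x+x'=s$, the vector $\kappa(x)+\kappa(x')$ takes at most $2^k$ values.

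Appendix C.2 gives the short proof. A ReLU behaves very differently: $z^++(-z)^+=|z|$ takes as many values as $|z|$ does.

**Theorem 5.3 (The cost of acyclicity is $\Theta(b)$).**

1. Every $b$-bit QANN with $n$ units is computed by an acyclic excitatory unsigned network of $(4b+6)n$ neurons.
2. Every acyclic unsigned network that computes $F_n$ has
$$k\ge n\,(b-3\log_2b-8)$$
neurons, whatever its depth, real weights, initial charges and budgets. For $n=1$ it also satisfies $(4k+2)2^k>N$.

*Proof sketch.* For the upper bound, extract the binary digits of each pre-activation and gate them one at a time. For the lower bound, remove inhibition and use monotonicity to find a large cube of inputs on which few neurons change status. Concentration of measure gives, for each vector of magnitudes, two nearly opposite sign choices with the same pattern. Their two outputs together reveal almost all the magnitudes, whereas Lemma 5.2 allows them to reveal only $k$ bits. Appendices C.3 and C.4 give the details.

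### 5.2 Recurrent Networks Trade Size for Precision

**Definition 5.4 (Precision).** A network has *precision $p$* if its parameters are integers and every neuron satisfies
$$\theta_i+|\beta_i|+\sum_l|U_{il}|+\sum_j|W_{ij}|\le2^p,$$
with $M_i\le2^p$ whenever $M_i$ is finite. The readout is unrestricted.

An inhibited neuron can store an unbounded negative charge, so a lower bound does not follow from counting states. We show instead that a small network which has once responded to its input with some slope can be made to do so again.

**Lemma 5.5 (Replay).** Let $\kappa$ be $x$-legal. Let $\xi\in\mathbb N^d$ and $h\in\mathbb N^k$ satisfy
$$h\le\kappa,\qquad U^+\xi+W^+h\ge\Theta h,\qquad h_i=0\ \text{ whenever }M_i<\infty .$$
Then $\kappa+h$ is $(x+\xi)$-legal.

This is a variant of the period-vector arguments of chip-firing (Björner and Lovász, 1992). It is proved in Appendix D.1.

**Theorem 5.6 (Size–precision trade-off).** Let $p\ge3$ be an integer. Let $k$ be the fewest neurons in an unsigned network of precision $p$ that computes $F_1$, with cycles and inhibition allowed. Then
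$$\frac{b}{p+3}-1\;\le\;k\;\le\;2\left\lceil\frac{b}{p-2}\right\rceil .$$
In particular, no finite unsigned network with rational parameters computes $(x-y)^+$ on all of $\mathbb N^2$.

*Proof sketch.* Terminal counts lie in a polyhedron with small coefficients. If $N$ is large compared with $2^{pk}$, a run with many $x$-spikes contains a short block of spikes that can be replayed without disturbing silence. The block raises the readout. It can still be replayed after $N$ spikes have arrived on channel $y$, when the readout should stay at zero. The upper bound couples two chains of averaging neurons in a cycle. Appendices D.2 and D.3 prove the two bounds.

**Remark 5.7 (Small bit widths).** With $p=b+2$, two recurrent neurons compute $F_1$. By the last assertion of Theorem 5.3, no acyclic network matches this once $b\ge6$.

**Remark 5.8 (Scope).** Our inputs are spike counts and our activations have equally spaced levels. Yan et al. (2026) also allow real-valued input currents and arbitrary finite level sets. The upper bounds hold even if spikes overtake one another on a synapse. The lower bounds need only one constant delay per synapse in each realization. The lower bound of Theorem 5.6 also relies on unbounded firing latencies.

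## 6 Conclusion

Exact, timing-invariant evaluation of a quantized ReLU network requires neither downward spikes nor inhibition nor acyclic wiring. Four ordinary neurons per unit suffice. Insisting on acyclicity raises this overhead to the order of the bit width, and limited parameter precision imposes a separate cost that no topology avoids. Our construction pays for its small size with many spikes, so signed neurons remain attractive when energy is the main constraint. The best constants in Theorems 4.3 and 5.3 remain open. So does the question of whether the lower bound of Theorem 5.6 multiplies by $n$ for a layer of $n$ units.

## References

Berkowitz, S. J. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Björner, A. and Lovász, L. Chip-firing games on directed graphs. *Journal of Algebraic Combinatorics*, 1, 1992.

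Blair, C. E. and Jeroslow, R. G. The value function of an integer program. *Mathematical Programming*, 23, 1982.

Bond, B. and Levine, L. Abelian networks I. Foundations and examples. *SIAM Journal on Discrete Mathematics*, 30, 2016.

Bu, T., Fang, W., Ding, J., Dai, P., Yu, Z., and Huang, T. Optimal ANN-SNN conversion for high-accuracy and ultra-low-latency spiking neural networks. *ICLR*, 2022.

Dhar, D. Self-organized critical state of sandpile automaton models. *Physical Review Letters*, 64, 1990.

Hao, Z., Ding, J., Bu, T., Huang, T., and Yu, Z. Bridging the gap between ANNs and SNNs by calibrating offset spikes. *ICLR*, 2023.

Hitron, Y. and Parter, M. Counting to ten with two fingers: Compressed counting with spiking neurons. arXiv:1902.10369, 2019.

Holroyd, A. E., Levine, L., and Winkler, P. Abelian logic gates. *Combinatorics, Probability and Computing*, 28, 2019. arXiv:1511.00422.

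Lubin, M., Vielma, J. P., and Zadik, I. Mixed-integer convex representability. *Mathematics of Operations Research*, 47, 2022.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Oh, H. and Lee, Y. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.

Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.

Stanojevic, A., Woźniak, S., Bellec, G., Cherubini, G., Pantazi, A., and Gerstner, W. An exact mapping from ReLU networks to spiking neural networks. *Neural Networks*, 168, 2023.

Tang, Z. NEXUS: Bit-exact ANN-to-SNN equivalence via neuromorphic gate circuits with surrogate-free training. arXiv:2601.21279, 2026.

Vasić, M., Chalk, C., Luchsinger, A., Khurshid, S., and Soloveichik, D. Programming and training rate-independent chemical reaction networks. *PNAS*, 119, 2022.

Wang, Y., Zhang, M., Chen, Y., and Qu, H. Signed neuron with memory: Towards simple, accurate and high-efficient ANN-SNN conversion. *IJCAI*, 2022.

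Yan, J., You, K., He, Z., and Zhang, Y. Determinism in the undetermined: Deterministic output in charge-conserving continuous-time neuromorphic systems with temporal stochasticity. arXiv:2603.15987, 2026.

You, K., Xu, Z., Nie, C., Deng, Z., Guo, Q., Wang, X., and He, Z. SpikeZIP-TF: Conversion is all you need for transformer-based SNN. *ICML*, 2024.

## A Timing Conventions and Proof of Lemma 3.2

In a realization, the charge that one spike sends along one synapse arrives according to a probability measure of bounded support, at or after the time of the spike. This measure combines the kernel and the delay. It may be a point mass, and it may differ from spike to spike.

Each bounded time interval contains finitely many spikes. The neurons' spikes are listed in an order compatible with time, and the charge available to a spike comes only from the inputs and from spikes earlier in the list. No neuron stays enabled forever without firing again.

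**Proof of part 1.** Just before a spike of neuron $i$, its potential is at most $E_i(x,\lambda)$, where $\lambda$ counts the earlier spikes. Hence every finite initial segment of a realization is legal. If the realization has finitely many spikes, with counts $\kappa$, the potentials eventually equal $V(x,\kappa)$. No neuron can then be enabled, so $\kappa$ is silent.

Conversely, let $i_1\cdots i_m$ be legal, with counts $\kappa$. Emit all input spikes at time $0$. Give excitatory synapses delay $1/2$ and inhibitory synapses delay $m+1$. Fire $i_s$ at time $s$. At that moment all earlier excitation has arrived and no inhibition has, so $i_s$ is enabled.

Fire nothing during $(m,2m+2]$. By the end of this interval the potentials equal $V(x,\kappa)$. At each later integer time, fire every enabled neuron once. This is a realization that begins with the given word. If $\kappa$ is silent, it contains no further spikes. ∎

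**Proof of part 2.** Here $E=V$. Let $\lambda$ be silent. We claim that every legal word has counts at most $\lambda$. Otherwise, consider the first letter $i$ that takes the counts above $\lambda$. The counts $\kappa$ before it satisfy $\kappa\le\lambda$ and $\kappa_i=\lambda_i<M_i$. Then $E_i(x,\kappa)\le V_i(x,\lambda)<\theta_i$, contrary to legality.

So every realization terminates. Its terminal vector is silent and lies below every silent vector. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Write $K=Nq+r$ with $q\in\mathbb N$ and $0\le r\le N-1$. The helper is silent if and only if $(N-1)(K+1)-NH<N$. For integers this says $NH\ge(N-1)K$, that is,
$$H\ge K-q.$$
The counter is silent if and only if
$$z+LT+(L-N)H-(L-N+1)K<1 .$$
The left side is nondecreasing in $H$. So $K$ belongs to a silent pair exactly when $(K,K-q)$ is silent. Substituting $H=K-q$ gives the condition
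$$z-r+L(T-q)<1.\tag{2}$$

We examine $K$ in increasing order.

- If $q<T$, the left side of (2) is at least $z-(N-1)+L\ge1$, so (2) fails.
- If $q=T$, condition (2) says $r>z-1$, or equivalently $r\ge\lfloor z\rfloor$.
- If $q=T+1$ and $r=0$, condition (2) says $z-L<1$, which holds.

The least solution is therefore $NT+\max\{\lfloor z\rfloor,0\}$ when $\lfloor z\rfloor\le N-1$, and $NT+N$ otherwise. In both cases it is $NT+\varphi(z)$. Since $K-\lfloor K/N\rfloor$ is nondecreasing in $K$, the stated pair lies below every silent pair. ∎

### B.2 Proof of Theorem 4.3

**Complements.** The pre-activations take finitely many values on $[0,N]^d$. Choose $\eta>0$ such that $\eta\le1-(z-\lfloor z\rfloor)$ for each such value $z$. Then
$$\lfloor1-\eta-z\rfloor=-\lfloor z\rfloor,\tag{3}$$
and consequently $N-a_i=\varphi(N+1-\eta-z_i)$. If all parameters of the QANN are multiples of $1/q$ for an integer $q\ge1$, one may take $\eta=1/q$.

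Call $x_l$, $N-x_l$, $a_i$ and $N-a_i$ *literals*. A term $wv$ with $w<0$ and $v$ a literal equals $|w|(N-v)-|w|N$. So each of the $2n$ non-input literals can be written as
$$v=\varphi(z),\qquad z=c+\sum_j\omega_jv_j,\qquad\omega_j\ge0,$$
where the $v_j$ are literals of inputs or of earlier units.

**Wiring.** Define the *code* of a literal $v$ as $\langle v\rangle=NT+v$. The code of an input literal is an affine function of $x$ with coefficients in $\{N-1,N,N+1\}$. Any nonnegative multiple of it can thus be supplied by excitatory input synapses and an initial charge.

For a non-input literal $v$ as above, put $S=\sum_j\omega_j$ and $L=N+|c|+NS$. Then $|z|\le L-N$ and
$$z+LT=c+\sum_j\omega_j\langle v_j\rangle+(L-NS)\,T.\tag{4}$$
Give $v$ a loop with parameter $L$, and supply its counter with the right side of (4) as follows.

- Add $c$ to its initial charge.
- Connect each input channel to it with weight $L-NS\ge0$.
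- If $v_j$ is an input literal, supply $\omega_j\langle v_j\rangle$ directly as above. Otherwise connect the counter of $v_j$ to it with weight $\omega_j$.

The network is excitatory and has $4n$ neurons. Its only directed cycles are the loops.

**Correctness.** Let $\lambda$ assign the counts $\langle v\rangle$ and $\langle v\rangle-\lfloor\langle v\rangle/N\rfloor$ to the counter and helper of each non-input literal $v$. By (4) and Lemma 4.1, $\lambda$ is silent. By Lemma 3.2, every realization terminates at a silent vector $\kappa\le\lambda$.

We show $\kappa=\lambda$ by induction over the units. Suppose the two agree on the loops of all earlier units. Then the counter of $v$ receives exactly the additional charge $z+LT$. By Lemma 4.1, $\kappa\ge\lambda$ on this loop, so they agree there too. This gives all the asserted counts. ∎

For the extension in Remark 4.4, replace each input by a difference $x_l-x_l'\in[0,N]$ of two channel counts, and let $T$ count the spikes on all $2d$ channels. The input codes still have coefficients in $\{N-1,N,N+1\}$, and the rest of the proof is unchanged.

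## C Proofs for Acyclic Networks

### C.1 Proof of Lemma 5.1 and Equation (1)

Set all negative weights to zero. In the resulting network, recursion (1) defines a silent vector $\kappa(x)$. Induction along the topological order shows that it lies below every silent vector. By Lemma 3.2 it is the terminal vector of every realization, and in particular it is legal.

The original network has the same legal words. Since $V\le E$, the vector $\kappa(x)$ is silent there too. By Lemma 3.2 it is a possible terminal vector of the original network, so $R(x,\kappa(x))=f(x)$. ∎

### C.2 Proof of Lemma 5.2

Reveal the sums $\kappa_i(x)+\kappa_i(x')$ in topological order. If neuron $i$ is dormant or saturated in the given pattern, its sum is $0$ or $2M_i$ respectively.

If it is active, its sum is $\lfloor\zeta_i(x)\rfloor+\lfloor\zeta_i(x')\rfloor$. By (1), the number $t=\zeta_i(x)+\zeta_i(x')$ is determined by $s$ and the sums already revealed. The new sum is $\lfloor t\rfloor$ or $\lfloor t\rfloor-1$. There are thus at most two choices for each neuron. ∎

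### C.3 Proof of Theorem 5.3, Upper Bound

**From activations to floors.** A *floor gate* computes the floor of an affine function of the inputs and earlier gates, with coefficients of either sign. For a pre-activation $z$, choose $L>2^b+\max|z|$, with the maximum taken over the finite input domain. Form the gates
$$g_j=\lfloor z/2^j\rfloor\ \ (0\le j\le b),\qquad s=\lfloor1+z/L\rfloor,\qquad s'=\lfloor1+(z-2^b)/L\rfloor,$$
$$o_j=\left\lfloor\frac{g_j-2g_{j+1}+s+s'}{2}\right\rfloor\ \ (0\le j<b).$$
Here $s$ is the indicator of $z\ge0$, $s'$ is the indicator of $z\ge2^b$, and $g_j-2g_{j+1}\in\{0,1\}$. Hence $o_j$ is $0$ for $z<0$, is $1$ for $z\ge2^b$, and is the $j$-th binary digit of $\lfloor z\rfloor$ otherwise. It follows that $\varphi(z)=\sum_j2^jo_j$. All activations of the QANN are therefore linear combinations of the outputs of $(2b+3)n$ floor gates.

**From floors to neurons.** By (3), with $\eta$ chosen for the finitely many gate arguments, the negative of a floor gate is again a floor gate. Now call $\pm x_l$ and $\pm g$ literals, where $g$ ranges over the gates. Each non-input literal has the form
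$$v=\Big\lfloor c+\sum_j\omega_jv_j\Big\rfloor$$
with $\omega_j\ge0$ and earlier literals $v_j$.

We represent $v$ by the count $v+m_v(T+1)$ for an integer $m_v$. For input literals take $m_v=1$, which gives nonnegative coefficients on $x$. For any other literal, choose $m_v$ at least as large as both $\sum_j\omega_jm_{v_j}$ and $\max|v|$. Use one neuron of threshold $1$ that receives
$$c+\sum_j\omega_j\big(v_j+m_{v_j}(T+1)\big)+\Big(m_v-\sum_j\omega_jm_{v_j}\Big)(T+1).$$
All its weights are nonnegative. By (1) it fires $v+m_v(T+1)\ge0$ times. This uses two neurons per gate, and every activation is affine in $x$ and the counts. ∎

### C.4 Proof of Theorem 5.3, Lower Bound

We use the following standard consequence of the bounded differences inequality (McDiarmid, 1989).

**Fact.** If $A\subseteq\{\pm1\}^n$ has density at least $e^{-\tau}$, then there are $\sigma,\sigma'\in A$ that agree in at most $\sqrt{2n\tau}$ coordinates.

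To derive it, let $D$ be the Hamming distance from a uniform random point to $A$. The inequality states that $\Pr(D\le\mathbb ED-t)\le e^{-2t^2/n}$. Taking $t=\mathbb ED$ gives $\mathbb ED\le\sqrt{n\tau/2}$. The same bound holds for $-A$. By the triangle inequality, $A$ and $-A$ are at distance at most $\sqrt{2n\tau}$, which is the claim.

Now let an acyclic network with $k$ neurons compute $F_n$. By Lemma 5.1 we may take it to be excitatory. We may also assume $k\le nb$ and $b-3\log_2b>8$, since otherwise the first bound is immediate. Put $\ell=\lfloor N/(2b^3)\rfloor$. Since $2^b/b^3>256$,
$$\ell\ge\frac{2^b}{4b^3}.\tag{5}$$

**Step 1: a cube with few patterns.** Consider the inputs $2\ell t\,\mathbf 1\in[0,N]^{2n}$ for $t=0,\dots,b^3$. Every $\zeta_i$ is nondecreasing in the input, so each neuron changes status at most twice along this sequence. Hence for some $t<b^3$, the number $r$ of neurons whose statuses differ at $t$ and $t+1$ satisfies
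$$r\le 2k/b^3\le2n/b^2 .$$
By monotonicity, every other neuron has constant status on the cube between these two inputs. The cube therefore carries at most $3^r\le2^n$ patterns.

Let $c=(2t+1)\ell\,\mathbf 1\in\mathbb N^n$. For $z\in\{-\ell,\dots,\ell\}^n$, the input $u(z)=(c+z,c)$ lies in the cube, and $F_n(u(z))=z^+$. Since the readout is affine, Lemma 5.2 gives the following statement.

> $(*)$ If $u(z)$ and $u(z')$ have a prescribed common pattern and $z+z'$ is prescribed, then $z^++(z')^+$ has at most $2^k$ possible values.

**Step 2: nearly opposite inputs.** Fix $m\in\{1,\dots,\ell\}^n$, and write $\sigma m$ for its entrywise product with $\sigma\in\{\pm1\}^n$. Some pattern is shared by the inputs $u(\sigma m)$ for a set of $\sigma$ of density at least $3^{-r}$. By the Fact, this set contains $\sigma,\sigma'$ whose set $J$ of agreeing coordinates satisfies
$$|J|\le\sqrt{2nr\ln3}\le3n/b .$$

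**Step 3: counting.** Choose such a pair for each $m$, and record the following data.

| Datum | Number of possibilities, given the earlier data |
|---|---|
| $\sigma$ and $\sigma'$, and hence $J$ | at most $2^{2n}$ |
| the common pattern | at most $2^n$ |
| the entries of $m$ in $J$ | at most $\ell^{3n/b}\le2^{3n}$ |
| $(\sigma m)^++(\sigma'm)^+$ | at most $2^k$ |

The last bound follows from $(*)$, because $\sigma m+\sigma'm$ vanishes outside $J$ and is thus determined by the earlier data. Outside $J$, the last datum equals $m$. The record therefore determines $m$, and so $\ell^n\le2^{6n+k}$. With (5), this gives
$$k\ge n(\log_2\ell-6)\ge n(b-3\log_2b-8).$$

**The case $n=1$.** With no assumption on $b$ or $k$, repeat Step 1 with $2k+1$ cubes and $\ell=\lfloor N/(4k+2)\rfloor$. Some cube has $r=0$, and hence a single pattern. Apply $(*)$ to $z=m$ and $z'=-m$ for $m=0,\dots,\ell$. This gives $\ell+1\le2^k$, and therefore $N<(4k+2)2^k$. ∎

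## D Proofs for Networks of Bounded Precision

### D.1 Proof of Lemma 5.5

Take an $x$-legal word with counts $\kappa$. It is also $(x+\xi)$-legal. Mark the last $h_i$ occurrences of each neuron $i$, and append a copy of the marked letters in their original order.

Consider a marked letter $i$. Let $\lambda$ count all letters before it in the original word, and let $g$ count the marked letters before it. Then $\lambda\le\kappa-h+g$. Equality holds in coordinate $i$, because all unmarked occurrences of $i$ precede the marked ones. The copy of this letter is preceded by the counts $\kappa+g$, and
$$E_i(x+\xi,\kappa+g)\ \ge\ E_i(x,\kappa-h+g)\ \ge\ E_i(x,\lambda)\ \ge\ \theta_i .$$
The first inequality is the hypothesis $U^+\xi+W^+h\ge\Theta h$. Since $M_i=\infty$ for every marked letter, the extended word is legal. ∎

### D.2 Proof of Theorem 5.6, Lower Bound

Let a network with $k$ neurons and precision $p$ compute $F_1$, and put $\Delta=2^{(p+1)(k+1)}$. We prove that
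$$N\le(k+3)\Delta.\tag{6}$$
This implies $2^b\le(k+4)\Delta\le2^{(p+3)(k+1)}$, which is the stated bound.

Suppose (6) fails. Put $x_0=N-\Delta>(k+2)\Delta$, and let $\kappa$ be a terminal vector for the input $(x_0,0)$.

**Step 1: a short repeatable block.** Let $P$ be the set of $(t,\lambda)\in\mathbb R_{\ge0}^{1+k}$ such that
$$
\begin{aligned}
E_i((t,0),\lambda)&\ge\min\{\beta_i,0\}&&\text{for all }i,\\
V_i((t,0),\lambda)&\le\theta_i&&\text{for all $i$ with }\kappa_i<M_i,\\
\lambda_i&\le M_i&&\text{for all $i$ with }M_i<\infty .
\end{aligned}
$$
Then $(x_0,\kappa)\in P$. For the first line, a neuron that never fires has $E_i\ge\beta_i$. A neuron that does fire has $E_i\ge0$ after its last occurrence in a legal word for $\kappa$, and $E_i$ cannot decrease afterwards. The other lines hold because $\kappa$ is silent.

Write the constraints, including nonnegativity, as a linear system with integer entries. Each row has $\ell_1$-norm at most $2^{p+1}$, counting its right-hand side. A determinant is bounded by the product of the $\ell_1$-norms of its rows, so all minors of order at most $k+1$ have absolute value at most $\Delta$. By Cramer's rule, the vertices of $P$ have coordinates at most $\Delta$. Likewise, each extreme ray of its recession cone has a nonnegative integer generator with entries at most $\Delta$.

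A polyhedron containing no line is the sum of the convex hull of its vertices and the cone generated by its extreme rays. By Carathéodory's theorem, each point of that cone uses at most $k+1$ rays (Schrijver, 1986, Chapters 7–8). Hence
$$(x_0,\kappa)=v+\sum_{s}\mu_s\,(\delta^{(s)},h^{(s)}),\qquad\mu_s\ge0,$$
where $0\le v\le\Delta\mathbf 1$ and the sum has at most $k+1$ terms, each using a generator as above.

Since $x_0>(k+2)\Delta$, some term has $\mu_s\delta^{(s)}>\Delta$. Then $\mu_s>1$, and its generator $(\delta,h)$ satisfies
$$1\le\delta\le\Delta,\qquad0\le h\le\kappa .$$
Write $\xi=(\delta,0)$. Because $(\delta,h)$ is a recession direction of $P$,
$$
\begin{aligned}
U^+\xi+W^+h&\ge\Theta h,\\
(U\xi+Wh-\Theta h)_i&\le0&&\text{if }\kappa_i<M_i,\\
h_i&=0&&\text{if }M_i<\infty .
\end{aligned}\tag{7}
$$

**Step 2: the block stays repeatable.** Let $y\in\{0,N\}$. A legal word for $\kappa$ is also $(x_0,y)$-legal. By Lemma 3.2 it begins a realization on the input $(x_0,y)$. That realization terminates because the network computes $F_1$. Let $\kappa'\ge\kappa$ be its terminal vector.

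By (7) and Lemma 5.5, $\kappa'+h$ is $(x_0+\delta,y)$-legal. It is also silent for this input. If $\kappa'_i=M_i$, then $h_i=0$, and neuron $i$ stays at its budget. Otherwise $\kappa_i\le\kappa'_i<M_i$, and (7) shows that its potential does not increase, so it stays below threshold. By Lemma 3.2, $\kappa'+h$ is a terminal vector for $(x_0+\delta,y)$.

**Step 3: two incompatible slopes.** Let $R_0$ be the linear part of the readout. Since $x_0+\delta\le N$, Step 2 gives
$$R_0(\xi,h)=(x_0+\delta-y)^+-(x_0-y)^+\qquad\text{for }y\in\{0,N\}.$$
The right side is $\delta\ge1$ for $y=0$ and is $0$ for $y=N$. The left side does not depend on $y$. This contradiction proves (6).

Finally, a network with rational parameters has some finite precision once its charges are rescaled. If it computed $(x-y)^+$ on $\mathbb N^2$, it would satisfy (6) for every $b$, which is impossible. ∎

### D.3 Proof of Theorem 5.6, Upper Bound

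Put $B=2^{p-2}$ and $m=\lceil b/(p-2)\rceil$, so that $B^m>N$. Use $2m$ neurons with counts $A_1,\dots,A_m$ and $C_1,\dots,C_m$, and write $A_0=x$ and $C_0=y$. Every neuron has threshold $B$ and initial charge $B-1$.

- Neuron $A_j$ receives weight $1$ from $A_{j-1}$ and weight $B-1$ from $C_m$.
- Neuron $C_j$ receives weight $1$ from $C_{j-1}$ and weight $B-1$ from $A_m$.

The network is excitatory, and it has precision $p$ because $3B-1\le2^p$. For integer counts, silence is equivalent to
$$B(A_j-C_m)\ge A_{j-1}-C_m,\qquad B(C_j-A_m)\ge C_{j-1}-A_m\qquad(1\le j\le m).$$
Assigning the count $\max(x,y)$ to all $2m$ neurons satisfies these inequalities. By Lemma 3.2, every realization terminates with all counts at most $\max(x,y)\le N$.

Chaining the inequalities for the terminal counts gives
$$A_m-C_m\ge\frac{x-C_m}{B^m}>-1,\qquad C_m-A_m\ge\frac{y-A_m}{B^m}>-1 .$$
The counts are integers, so $A_m=C_m$. The same inequalities then give $C_m\ge x$ and $A_m\ge y$. Hence $A_m=\max(x,y)$, and the readout $A_m-y$ equals $(x-y)^+$. ∎
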